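# When three points capture convexity in an abelian group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the abelian groups in which convexity along lines implies convexity. For sets, and for functions that may take the value $+\infty$, there are exactly two obstructions. For real-valued functions on a countable group, Jensen's inequality with $n$ terms implies all the others precisely when the group does not map onto $\mathbb Z^n$. We also give the criterion for uncountable groups, and several examples.

## Part I: Sets and extended-valued functions

## 1. Introduction

Borwein and Giladi [BG15] regard a point $x$ of an abelian group $X$ as a convex combination of $x_1,\dots,x_n\in X$ when
$$mx=\sum_{i=1}^n m_ix_i,\qquad m=\sum_{i=1}^n m_i,\qquad m_i\in\mathbb N=\{1,2,\dots\}.\tag{1.1}$$
In a vector space it is enough to test convexity with $n=2$, that is, on three collinear points. After their three-slope lemma, they remark that this reduction is unavailable without divisibility. Indeed, the partial averages in the usual induction need not belong to $X$. We ask for which groups its conclusion is nevertheless true.

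The answer is far from divisibility. For sets and extended-valued functions, three points suffice if and only if $X$ modulo torsion contains no *primitive triangle* and no *skew pair* (Theorem 4.1). With $\mathbb D=\mathbb Z[1/2]$, they suffice in $\mathbb Z\oplus\mathbb D$, but not in $\mathbb Z\oplus\mathbb Z[1/3]$ or $\mathbb Z\oplus\mathbb D^2$. They even suffice in a group of rank two in which every line is a copy of $\mathbb Z$.

Real-valued functions behave differently, and for them we settle the question for every $n$ (Theorem 7.1). In particular, midpoint convexity implies convexity on a countable group if and only if the group does not map onto $\mathbb Z^2$.

The closest earlier work we know of is as follows. Jarczyk and Laczkovich [JL09] studied midpoint convex functions on abelian groups. They showed that such a function need not extend from a subgroup, and gave a sufficient condition for extension. Corollary 7.3 identifies the countable groups from which extension is always possible. The failure of the three-point test in the planar grid is known [BBB19, Appendix A]. On the other hand, a midpoint convex function on $\mathbb Z^d$ is convex on each coset of $d\mathbb Z^d$ [JOW26, Lemma 4.2], by a theorem of Powers and Reznick [PR21]; see also [Mir16] for the plane. Related notions for sets are studied in [CMR12] over subfields of $\mathbb R$, and in [BBKR23] for midpoints in groups. We have not found an earlier characterisation of the groups in either problem.

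Sections 2 and 3 contain the definitions and the two obstructions. Section 4 shows that there are no others, and Section 5 gives examples. Part II (Sections 6 and 7) treats real-valued functions.

## 2. Basic notions

**Definition 2.1 (Convexity with $n$ terms).** Fix $n$. A set $A\subseteq X$ is *$n$-term convex* if (1.1) and $x_1,\dots,x_n\in A$ imply $x\in A$. A function $f:X\to(-\infty,\infty]$ is *$n$-term convex* if (1.1) implies $mf(x)\le\sum m_if(x_i)$. We say *line-convex* when $n=2$, and *convex* when the condition holds for all $n$. A function $f:X\to\mathbb R$ is *midpoint convex* if $2f(x)\le f(x+h)+f(x-h)$ for all $x,h$.

The $x_i$ may be repeated, so the condition gets stronger as $n$ grows.

**Proposition 2.1 (Removing torsion).** *Let $T$ be the torsion subgroup of $X$ and let $n\ge2$. The sets and functions in Definition 2.1 are exactly the pullbacks of the corresponding objects on $X/T$. A real-valued function is midpoint convex if and only if it is line-convex.*

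*Proof.* If $mt=0$ with $m\ge 2$, then $m(x\pm t)=x+(m-1)x$. Hence line-convex sets and functions are $T$-invariant. So is a midpoint convex $f$, because $j\mapsto f(x+jt)$ is convex and periodic on $\mathbb Z$. A relation (1.1) in $X/T$ lifts to $X$ after multiplication by a positive integer. Finally, in a torsion-free group the three points of a two-term relation lie in an arithmetic progression, along which a midpoint convex function is convex. ∎

From now on groups are torsion-free unless we call them arbitrary. We place $X$ inside $X_{\mathbb R}=\mathbb R\otimes X$, where segments and convex hulls have their usual meaning. For a subgroup $W$, put $W_*=X\cap W_{\mathbb R}$. We call $W$ *pure* if $W=W_*$.

The ways of writing $x\in X$ as a real convex combination of given points of $\mathbb Q\otimes X$ form a rational polytope, whose vertices have affinely independent supports. Thus $A$ is convex if and only if $A=X\cap\operatorname{conv}A$. Minimising over the same polytope shows that, in Definition 2.1, we need only consider at most $n$ affinely independent points.

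We shall use the fact that a closed subgroup of $\mathbb R^d$ has the form $\mathbb R^a\times\mathbb Z^b$ in suitable linear coordinates.

## 3. Two obstructions

An element $x$ is *primitive* if $x\notin kX$ for all $k\ge2$. Equivalently, $x\neq0$ and the open segment $(0,x)$ misses $X$. A group of rank one has a primitive element if and only if it is cyclic.

**Definition 3.1 (Primitive triangle).** We say that $X$ has a *primitive triangle* if there are $x,y\in X$ such that $x$, $y$ and $x+y$ are all primitive.

**Definition 3.2 (Skew pair).** Let $L,M$ be pure subgroups and $x\in X$. The cosets $L$ and $x+M$ form a *skew pair* if every element of $x+L+M$ is primitive, but some element of $x+(L+M)_*$ is not.

The absence of either configuration passes to pure subgroups. The absence of primitive triangles also passes to torsion-free quotients, since every lift of a primitive element is primitive.

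**Proposition 3.1 (Obstructions).** *If $X$ has a primitive triangle or a skew pair, then some line-convex subset of $X$ is not convex.*

*Proof.* Let $x,y,x+y$ be primitive. Then $x,y$ are independent and $\{0,x,x+y\}$ is line-convex. Suppose that this set is convex. By the symmetry $u\mapsto x+y-u$, the parallelogram spanned by $x,y$ meets $X$ only in its vertices, so $\mathbb Zx+\mathbb Zy$ is pure. Then $\{x,y,-x-y\}$ has primitive differences and is line-convex, but it omits its barycentre $0$.

Given a skew pair, put $A=L\cup(x+M)$ and $N=(L+M)_*$. Both cosets are convex and all differences between them are primitive, so $A$ is line-convex. Its convex hull contains $tx+N_{\mathbb R}$ for $0<t<1$. If $x\notin N$, choose $u\in X$ and $k\ge2$ with $ku\in x+N$. Then $u\in\operatorname{conv}A\setminus A$. If $x\in N$, then $-x\in\operatorname{conv}A$. Were $-x$ in $A$, purity would give $x\in L\cup M$, and $x+L+M$ would contain the non-primitive element $0$. ∎

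## 4. Line-convex sets

### 4.1. Pieces

We call a pure subgroup $W$ of finite rank *dense* if it is dense in $W_{\mathbb R}$. Then so is $kW$ for every $k\in\mathbb N$. The zero subgroup is dense, as is every non-cyclic pure subgroup of rank one. If $W\subseteq W'$ and both $W$ and $W'/W$ are dense, then $W'$ is dense.

**Definition 4.1 (Piece).** For a dense subgroup $W$, a *$W$-piece* is a set $X\cap U$, where $U$ is a nonempty relatively open subset of $c+W_{\mathbb R}$ for some $c\in X$.

**Proposition 4.1 (Cones).** *Let $A$ be line-convex, $W$ pure, $c\in X$ and $b\in A$. Let $U\subseteq c+W_{\mathbb R}$ satisfy $X\cap U\subseteq A$. Assume that either $U=c+W_{\mathbb R}$, or $W$ is dense and $U$ is relatively open. Then for every rational $t\in(0,1)$,*
$$X\cap\big((1-t)U+tb\big)\subseteq A.$$

*Proof.* Write $t=j/k$ in lowest terms, and put $l=k-j$ and $U_t=(1-t)U+tb$. Fix $z\in X\cap U_t$. Call $z'\in z+W$ *good* if $(kz'-jb)/l\in X$. A good point of $U_t$ lies on a segment from $X\cap U$ to $b$, and so belongs to $A$.

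We have $w=kz-jb-lc\in W$. Choose integers $\alpha,\beta$ with $\alpha k+\beta l=1$. Then $k(z-\alpha w)-jb=l(c+\beta w)$, so all points of $z-\alpha w+lW$ are good. Take $z+e$ in this coset, with $e$ as small as we please in the dense case. Both $z+e$ and $z-(l-1)e$ are then good points of $U_t$, and $z$ lies on the segment joining them. ∎

**Remark 4.1.** If $X\cap U$ and $X\cap U'$ are $W$-pieces in $A$, then also $X\cap((1-t)U+tU')\subseteq A$. Indeed, by density and openness, $(1-t)U+tU'$ is the union of the sets $(1-t)U+tb$ with $b\in X\cap U'$. ⋄

**Proposition 4.2 (Growth of pieces).** *Suppose that a line-convex set $A$ contains a $W$-piece in $c+W$ and a point $b\notin c+W$. Put $W'=(W+\mathbb Z(b-c))_*$. If $W'/W$ is not cyclic, then $W'$ is dense and $A$ contains a $W'$-piece.*

*Proof.* The group $W'/W$ is dense, hence so is $W'$. If the given piece is $X\cap U$, then $\bigcup_{0<t<1}((1-t)U+tb)$ is relatively open in $c+W'_{\mathbb R}$. Its points in $X$ have rational $t$, so Proposition 4.1 applies. ∎

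**Proposition 4.3 (Large pieces).** *Assume that $X$ has finite rank and no primitive triangle. If a line-convex set $A$ contains a $W$-piece with $\operatorname{rank}(X/W)\le1$, then $X\cap\operatorname{int}\operatorname{conv}A\subseteq A$.*

*Proof.* Fix $z\in X\cap\operatorname{int}\operatorname{conv}A$. By Proposition 4.2 we may assume that $X/W$ is $0$ or $\mathbb Z$. Call the sets $x+W_{\mathbb R}$, $x\in X$, *levels*. For a level $E$, let $\Omega_E$ be its largest relatively open subset with $X\cap\Omega_E\subseteq A$. By Remark 4.1, $\Omega_E$ is convex. If it is nonempty, then its closure contains $A\cap E$, by Proposition 4.1 with $t\to1$. An open convex set is the interior of its closure, so the case $X=W$ follows.

Now index the levels $E_i$ by $X/W=\mathbb Z$, write $\Omega_i=\Omega_{E_i}$, and let $z\in E_\ell$. Since $A$ has points on both sides of $E_\ell$, Proposition 4.1 gives $\Omega_\ell\neq\emptyset$. Take $a\in A\cap E_i$ and $b\in A\cap E_j$ with $i<\ell<j$, and let $u$ be the point where $[a,b]$ meets $E_\ell$. We claim that $u\in\overline{\Omega_\ell}$.

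If $j-i=2$, then $z-a$ and $b-z$ are primitive, so $b-a$ is not. Its only possible divisor is $2$, and thus $u\in A\cap E_\ell$.

Otherwise there is another level $\ell'$ strictly between $i$ and $j$, say with $\ell'>\ell$. By Proposition 4.1, a contraction centred at $b$ sends $\Omega_\ell$ into $\Omega_{\ell'}$, and one centred at $a$ sends $\Omega_{\ell'}$ into $\Omega_\ell$. Their composition fixes $u$, and iterating it proves the claim.

The set $E_\ell\cap\operatorname{conv}A$ is the convex hull of $A\cap E_\ell$ and the points $u$. It therefore lies in $\overline{\Omega_\ell}$, which gives $z\in\Omega_\ell$. ∎

### 4.2. Groups of rank two

If every line in $X$ is cyclic, then no segment supplies a piece with more than one point. Long arithmetic progressions will serve instead.

**Proposition 4.4 (A long edge).** *Let $A$ be line-convex. Suppose that $m_0v_0+m_1v_1+m_2v_2=0$ with $v_i\in A$ and $m_i\in\mathbb N$, and put $m=m_0+m_1+m_2$. If $v_1-v_0=kh$ with $h\in X$ and an integer $k\ge m^2$, then $0\in A$.*

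*Proof.* We may assume $h\ne0$. Put
$$g=\gcd(m_0+m_1,m_2),\qquad a=\frac{m_0+m_1}g,\qquad b=\frac{m_2}g,\qquad \ell=\frac{m_1k}g.$$
Then $av_0+bv_2=-\ell h$. The subgroup of $X$ generated by $h$ and $\ell h$ is cyclic. Replacing $h$ by its generator in the same direction can only increase $k$, and makes $\ell$ an integer.

For $0\le j\le k$ we have $v_0+jh\in A$ and
$$\frac{a(v_0+jh)+bv_2}{a+b}=\frac{aj-\ell}{a+b}\,h.$$
Since $\gcd(a,a+b)=1$, the last coefficient is an integer for $j$ in some residue class modulo $a+b$. Now $a+b\le m$, and $\ell/a=m_1k/(m_0+m_1)$ lies in $[m,k-m]$. So there are such $j\in[0,k]$ on both sides of $\ell/a$. Thus $A$ contains a nonpositive and a nonnegative multiple of $h$, and hence $0$. ∎

**Proposition 4.5 (The planar case).** *If $X$ has rank two and no primitive triangle, then every line-convex subset of $X$ is convex.*

*Proof.* Suppose that $A$ is line-convex and, after a translation, that $0\in\operatorname{conv}A\setminus A$. There is a relation $\sum_{i=0}^2m_iv_i=0$ with $v_i\in A$ and nonnegative integer weights of sum $m>0$. Fix $m$, and call every such relation a *configuration*. Since $0\notin A$, each configuration has positive weights and non-collinear points. In particular $0\in\operatorname{int}\operatorname{conv}A$. By Proposition 4.3,
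$$(\mathbb Z(a-b))_*\ \text{ is cyclic for all distinct } a,b\in A.\tag{4.1}$$

*Step 1: an infinite descent.* Some edge of any configuration is not primitive, say $v_1-v_0=ph$ with $p$ prime. By Proposition 4.4, $p<m^2$. Put $s=m_0+m_1$ and write $m_1p=qs+r$ with $0\le r<s$. Then $0\le q<p$ and
$$m_0v_0+m_1v_1=(s-r)(v_0+qh)+r\big(v_0+(q+1)h\big).$$
This gives a new configuration whose triangle has $1/p$ times the area. Continuing, we obtain infinitely many configurations, and some prime $p$ is used infinitely often.

For this prime, $|X/pX|\le p$. Otherwise take two elements independent modulo $pX$. In this basis all points of $X$ have coordinates with denominators prime to $p$, and hence so do the determinants of pairs of edges. But along the descent their $p$-adic valuations tend to $-\infty$.

*Step 2: long progressions.* Infinitely many of our configurations have the same weights, and $X/p^NX$ is finite. So for each $N$, two distinct triples $v,v'\in X^3$ with these weights are congruent modulo $p^N$. By (4.1) we may write $v'-v=p^{N'}w$, with $N'\ge N$ and some entry of $w$ outside $pX$. All the triples $v+tw$, $0\le t\le p^{N'}$, are configurations.

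Take the middle one, pass to a subsequence and relabel. For every $N$ we get a configuration, with weights independent of $N$, and an element $h\notin pX$ such that
$$v_0+th\in A\qquad(t\in\mathbb Z,\ |t|\le N).$$
Fix a power $K\ge m^2+m$ of $p$. Since $h$ generates $X/KX$, we can write
$$v_1-v_0=\tau h+Ke,\qquad 0\le\tau<K,\quad e\in X.$$
Along a further subsequence, $\tau$ is independent of $N$.

*Step 3: a quotient.* Let $X'$ be the torsion-free group of sequences in $X$ modulo the eventually zero sequences. Let $A'$ consist of the classes that lie eventually in $A$. Then $A'$ is line-convex and $0\notin A'$. Our sequences define $v_i,h,e\in X'$ satisfying the same equations, and now $v_0+\mathbb Zh\subseteq A'$. Hence $v_0+L\subseteq A'$, where $L=(\mathbb Zh)_*$.

Use bars for images in $X'/L$, and let $B$ be the set of cosets of $L$ contained in $A'$. By Proposition 4.1, both $B$ and $B\cup\{\bar v_2\}$ are line-convex, and $\bar v_0+j\bar e\in B$ for $0\le j<K$. In particular $B$ contains
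$$u_0=\bar v_0+m_1\bar e,\qquad u_1=\bar v_0+(K-m_0)\bar e.$$
We have $m_0u_0+m_1u_1+m_2\bar v_2=0$ and $u_1-u_0=(K-m_0-m_1)\bar e$. Proposition 4.4 gives $0\in B\cup\{\bar v_2\}$. If $\bar v_2=0$, then $0\in[u_0,u_1]$. In either case $0\in B$, so $0\in A'$, a contradiction. ∎

### 4.3. The characterisation

**Theorem 4.1 (Convexity from three points).** *For an arbitrary abelian group $X$ with torsion subgroup $T$, the following are equivalent.*

1. *Every line-convex function $X\to(-\infty,\infty]$ is convex.*
2. *Every line-convex subset of $X$ is convex.*
3. *The group $X/T$ has no primitive triangle and no skew pair.*

*Proof.* We may assume $T=0$. Indicator functions give (1)$\Rightarrow$(2). Conversely, let $f$ be line-convex and finite at affinely independent points $x_1,\dots,x_n$, and let $a$ be an affine function on $X_{\mathbb R}$ agreeing with $f$ at these points. The set $\{x\in X: f(x)\le a(x)\}$ is line-convex, and its convexity gives the required inequality. Proposition 3.1 gives (2)$\Rightarrow$(3).

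Assume (3), and suppose that $A$ is line-convex but not convex. By Carathéodory's theorem, after translating and passing to a pure subgroup we may assume that $X$ has finite rank and
$$0\in\operatorname{int}\operatorname{conv}A,\qquad 0\notin A.$$
Choose a dense subgroup $W$ of largest rank such that $A$ contains a $W$-piece. By Proposition 4.3, $X/W$ has rank at least two. Let $\pi:X_{\mathbb R}\to(X/W)_{\mathbb R}$ be the quotient map, and let $F\subseteq\pi(A)$ be the set of cosets in which $A$ contains a $W$-piece. For $\alpha\in F$ and $\beta\in\pi(A)\setminus\{\alpha\}$, Propositions 4.1 and 4.2 give
$$[\alpha,\beta)\cap(X/W)\subseteq F,\qquad (\mathbb Z(\beta-\alpha))_*\ \text{ is cyclic}.\tag{4.2}$$

*Step 1: $F$ is collinear.* Suppose that $\alpha_0,\alpha_1,\alpha_2\in F$ span a triangle $\sigma$. Choose $c_i\in X$ over $\alpha_i$ and an open ball $B$ about $0$ in $W_{\mathbb R}$ with $X\cap(c_i+B)\subseteq A$. Let $s:\sigma\to X_{\mathbb R}$ be affine with $s(\alpha_i)=c_i$. By Remark 4.1, the set
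$$S=\{\alpha\in\sigma\cap(X/W):\ X\cap(s(\alpha)+B)\subseteq A\}$$
is line-convex. The pure subgroup $H\subseteq X/W$ parallel to $\sigma$ has rank two and no primitive triangle. Proposition 4.5 therefore gives $S=\sigma\cap(X/W)$.

If $H$ is dense, then $A$ contains a piece for the preimage of $H$, contrary to the choice of $W$. Also $H\not\cong\mathbb Z^2$, since $\mathbb Z^2$ has a primitive triangle. So the closure of $H$ has the form $\mathbb R\times\mathbb Z$, and $H$ meets some line through $0$ densely. The parallel line through a suitable vertex of $\sigma$ meets $\sigma$ in a nondegenerate segment. This segment contains further points of $S$, contradicting the second part of (4.2).

*Step 2: $F$ is a single point.* Otherwise, by (4.2), it contains points $\alpha,\alpha'$ with primitive difference. Take $\beta\in\pi(A)$ off their line. One of $\beta-\alpha$ and $\beta-\alpha'$ is not primitive. Then (4.2) puts a point of $F$ off that line, contrary to Step 1.

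Write $F=\{\gamma\}$, fix $c\in A$ over $\gamma$, and put $A_1=A\setminus(c+W)$. By (4.2),
$$\pi(a)-\gamma\ \text{ is primitive for every } a\in A_1.\tag{4.3}$$
Hence each $a-c$ is primitive, and so no difference of two points of $A_1$ is primitive.

Let $a,b\in A_1$ be distinct with $\pi(a)+\pi(b)\ne2\gamma$. By (4.3), the segment $[a,b]$ misses $\pi^{-1}(\gamma)$, so $X\cap[a,b]\subseteq A_1$. As no two of these points have primitive difference,
$$(\mathbb Z(b-a))_*\ \text{ is not cyclic}.\tag{4.4}$$

*Step 3: $A_1$ lies in one coset.* Apply (4.4) with $\gamma,\pi(a),\pi(b)$ non-collinear. It shows that $A_1$ contains an $M$-piece for some dense $M\not\subseteq W$. Choose such an $M$ of largest rank, and let $c'$ be a point of the piece.

Suppose that $b\in A_1\setminus(c'+M)$. Since $\pi$ is not constant on the piece, it contains a point $a$ with $\pi(a)+\pi(b)\ne2\gamma$. By (4.4) and Proposition 4.2, $A$ contains an $M'$-piece for some $M'\supsetneq M$. Removing $\pi^{-1}(\gamma)$ leaves an $M'$-piece in $A_1$, because $M'\not\subseteq W$. This contradicts the choice of $M$. Therefore
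$$A\subseteq(c+W)\cup(c'+M).$$

*Step 4: the two cosets form a skew pair.* Put $x=c'-c$. Suppose that $x+w+u\in kX$ with $w\in W$, $u\in M$ and $k\ge2$. Since $kM$ is dense in $M_{\mathbb R}$, we can change $u$ modulo $kM$ so that $c'+u\in A_1$. This contradicts (4.3). So every element of $x+W+M$ is primitive.

Let $N=(W+M)_*$. As $A$ affinely spans $X_{\mathbb R}$, the image of $x$ spans $(X/N)_{\mathbb R}$. If this image were primitive, then $X/N\cong\mathbb Z$ and $A$ would map into two consecutive integers. That is impossible, since $0\in\operatorname{int}\operatorname{conv}A$. Hence $x+N$ contains a non-primitive element. Thus $W$ and $x+M$ form a skew pair, contrary to (3). ∎

## 5. Examples

**Example 5.1 (No primitive elements).** Both obstructions need a primitive element. So three points suffice whenever every element of $X/T$ is divisible by some prime, which may depend on the element. This covers the semidivisible groups of [BG15], those with $pX=X$ for some prime $p$. ⋄

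**Example 5.2 (A Pontryagin group).** Let $\theta$ be an irrational element of the ring $\mathbb Z_2$ of $2$-adic integers, and put
$$X=\{(a,b)\in\mathbb D^2:\ a+\theta b\in\mathbb Z_2\}.$$
The map $(a,b)\mapsto a+\theta b$ is injective, and $2^jX$ is the preimage of $2^j\mathbb Z_2$. A nonzero element is therefore divisible by only finitely many powers of $2$. It also has only finitely many odd divisors, since it lies in $\mathbb D^2$. So every subgroup of rank one is cyclic.

However, $|X/2X|=2$, so one of $x,y,x+y$ always lies in $2X$. By Proposition 4.5, three points suffice. ⋄

**Example 5.3 (One integer variable).** *The group $X=\mathbb Z\oplus Y$ satisfies the conditions of Theorem 4.1 if and only if $Y=2Y$ and $|Y/qY|\le q$ for every prime $q$.*

If $y\notin2Y$, then $(1,0)$, $(1,y)$ and $(2,y)$ are primitive. If $a,b\in Y$ are independent modulo $qY$, take
$$L=(\mathbb Za)_*,\qquad M=(\mathbb Z(a+qb))_*,\qquad x=(q,b).$$
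The image of $L+M$ in $Y/qY$ is generated by $a$, so every element of $x+L+M$ is primitive. But $(q,0)\in x+(L+M)_*$, and we have a skew pair.

Conversely, assume the two conditions. Then $|X/2X|=2$, which excludes primitive triangles. Suppose that $L,M$ are pure and every element of $x+L+M$ is primitive. Then $L+M\subseteq2X$, so $L$ and $M$ are $2$-divisible and lie in $Y$. Suppose that $x+w\in qX$ with $w\in(L+M)_*$ and $q$ prime. If $L+M\not\subseteq qY$, then $w\in L+M+qY$, so $x+L+M$ meets $qX$. If $L+M\subseteq qY$, then $L$, $M$ and $(L+M)_*$ are $q$-divisible, so $x\in qX$. Both are impossible.

Thus $\mathbb Z\oplus\mathbb D$ has neither obstruction, while $\mathbb Z\oplus\mathbb Z[1/3]$ has a primitive triangle. The group $\mathbb Z\oplus\mathbb D^2$ has no primitive triangle, but
$$\{(0,t,0):t\in\mathbb D\}\cup\{(3,s,1+3s):s\in\mathbb D\}$$
is line-convex and omits the point $(1,0,0)$ of its convex hull. ⋄

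## Part II: Real-valued functions

## 6. Midpoint convex functions

We claim no novelty for the next proposition. Its second part is a crude form of [JOW26, Lemma 4.2], and the proof is the argument with mediated sets used there and in [PR21].

**Proposition 6.1 (Maximum principle).** *Let $f:X\to\mathbb R$ be midpoint convex.*

1. *If $e_1,\dots,e_d\in X$ are independent, then $f$ is bounded above on $X\cap\{\sum t_ie_i:|t_i|\le1\}$.*
2. *The function $x\mapsto f(2nx)$ is $n$-term convex.*

*Proof.* Let $\Lambda\subseteq X$ be finitely generated, and let $P$ be a polytope with vertices in $\Lambda$. Suppose that every other point of the finite set $P\cap\Lambda$ is the midpoint of two distinct points of that set. Then $f$ attains its maximum on $P\cap\Lambda$ at a vertex of $P$, since an extreme point of the convex hull of the maximisers cannot be such a midpoint.

For (1), let $P$ be the parallelepiped and let $\Lambda$ contain the $e_i$. A point $y\in P\cap\Lambda$ is the midpoint of $v$ and $2y-v\in P$, where $v$ is a vertex with the same signs as $y$.

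For (2), let $P$ be a simplex with at most $n$ vertices $2nx_i$, and let $\Lambda$ contain the $x_i$. If a barycentric coordinate of $y\in P\cap\Lambda$ is at least $1/2$, use the corresponding vertex $v$ and $2y-v$. Otherwise two coordinates, say the $i$th and $j$th, are at least $1/(2n)$, and $y\pm(x_i-x_j)\in P$. Apply the first paragraph to $f$ minus its affine interpolant at the vertices. ∎

Call $\varphi:X\to\mathbb R$ a *Young function* if it is midpoint convex and even, with $\varphi(0)=0$. Such functions are nonnegative. They are closed under sums, positive multiples and composition with homomorphisms, and they satisfy
$$\varphi(x)\le\frac{\varphi(kx)}k,\qquad \varphi(u_1+\dots+u_N)\le\max_i\varphi(2^lu_i)\quad(N\le2^l).\tag{6.1}$$
The second inequality follows by iterating $2\varphi(u+v)\le\varphi(2u)+\varphi(2v)$. If $f$ is midpoint convex and $x\in X$, then $\varphi(h)=\max\{f(x+h),f(x-h)\}-f(x)$ is a Young function, and
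$$|f(x+h)-f(x)|\le\varphi(h).\tag{6.2}$$

**Definition 6.1 (Diffuse group).** For a Young function $\varphi$ on $Y$, put
$$\bar\varphi(y)=\sup_{k\in\mathbb N}\ \inf_{z\in Y}\varphi(y+kz).$$
The group $Y$ is *diffuse* if $\bar\varphi=0$ for every Young function $\varphi$.

The function $\psi=\bar\varphi\le\varphi$ is again a Young function, because $y+k(z+z')$ is the midpoint of $y+h+2kz$ and $y-h+2kz'$. Also $\inf\psi(y+kY)\ge\inf\varphi(y+kY)$, so $\bar\psi=\psi$.

**Proposition 6.2 (Countable diffuse groups).** *If $Y$ is diffuse, then $\operatorname{Hom}(Y,\mathbb Z)=0$. The converse holds when $Y$ is countable.*

*Proof.* For a homomorphism $\chi:Y\to\mathbb Z$, the Young function $\varphi=|\chi|$ satisfies $\bar\varphi=\varphi$. This proves the first assertion.

For the converse, let $\varphi$ be a Young function, and put
$$\psi=\bar\varphi,\qquad K=\{y:\psi(jy)=0\text{ for all }j\in\mathbb Z\}.$$
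By (6.1), $K$ is a pure subgroup. For $y\in K$, the convex function $j\mapsto\psi(x+jy)$ on $\mathbb Z$ is bounded by $\psi(2x)$, and so is constant. Hence $\psi$ descends to $Y/K$, where still $\bar\psi=\psi$.

Suppose that a subgroup $H\subseteq Y/K$ of finite rank is not free. Then it is not discrete in $H_{\mathbb R}$. The identity component $C$ of its closure is a nonzero subspace, and $H_0=H\cap C$ is dense in $C$. So is every $kH_0$. By Proposition 6.1(1) and (6.1), $\psi(h)\to0$ as $h\to0$ in $H$. It follows that $\psi=\bar\psi=0$ on $H_0$, contrary to the definition of $K$.

Pontryagin's criterion [Fuc70, Theorem 19.1] states that a countable torsion-free abelian group is free if all its subgroups of finite rank are free. Thus $Y/K$ is free. Since $\operatorname{Hom}(Y,\mathbb Z)=0$, we get $K=Y$. ∎

## 7. The number of terms in Jensen's inequality

For a seminorm $p$ on $X_{\mathbb R}$, let $X_p$ be the closure of $X$ with respect to $p$. It is a subgroup of $X_{\mathbb R}$.

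**Proposition 7.1 (A function that needs more terms).** *Let $n\ge2$. Suppose that $X_p\cap E$ is a lattice of rank $n$ in some $n$-dimensional subspace $E$. Then some $n$-term convex function $X\to\mathbb R$ is not convex.*

*Proof.* All distances refer to $p$, which is a norm on $E$ since $\ker p\subseteq X_p$. Let $v_1,\dots,v_n$ be a basis of the lattice. Put $v_0=-\sum_{i=1}^nv_i$ and $\Delta=\operatorname{conv}\{v_0,\dots,v_n\}$. A point $\sum\lambda_iv_i$ of $\Delta$ has coordinates $\lambda_i-\lambda_0$, so
$$\Delta\cap X_p=\{0,v_0,\dots,v_n\}.$$
Let $\partial\Delta$ be the boundary of $\Delta$ in $E$. The compact set $\frac12\partial\Delta$ misses $X_p$, so we can choose $\rho>0$ with
$$\operatorname{dist}\big(\tfrac12\partial\Delta,X\big)>n\rho.\tag{7.1}$$
In particular $p(v_i)>\rho$. Let $U=\{x\in X:p(x)<\rho\}$, and define
$$f_j(x)=\max\{j\operatorname{dist}(x,\Delta),\ \mathbf 1_U(x)\}\qquad(j\in\mathbb N).$$
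No $f_j$ is convex. Indeed, take $a_1,\dots,a_n\in X$ close to $v_1,\dots,v_n$, and put $a_0=-\sum_{i=1}^na_i$. Then $f_j(a_i)<1=f_j(0)$ for every $i$.

Suppose that no $f_j$ is $n$-term convex. For each $j$, choose a convex combination $y=\sum_{i=1}^n\lambda_iy_i$ in $X$ with $f_j(y)>\sum\lambda_if_j(y_i)$. The distance to $\Delta$ is convex, so $y\in U$ and $f_j(y)=1$. Since $f_j\ge1$ on $U$, the set $I=\{i:y_i\notin U\}$ is nonempty. Normalise the weights $\lambda_i$, $i\in I$, to weights $\mu_i$ of sum $1$, and put $z=\sum_{i\in I}\mu_iy_i$. Then
$$\sum_{i\in I}\mu_i\operatorname{dist}(y_i,\Delta)<1/j.\tag{7.2}$$

The vector $(z-y)/2$ is a real linear combination of the vectors $y_i-y$, $i\notin I$. These are at most $n-1$ elements of $X$, each of length less than $2\rho$. Rounding the coefficients and using $p(y)<\rho$, we obtain
$$\operatorname{dist}(z/2,X)\le n\rho.\tag{7.3}$$

Let $j\to\infty$ along a subsequence on which $I$ is constant and the $\mu_i$ converge. We may also arrange that each $y_i$, $i\in I$, either converges to a point of $\Delta$ or stays a fixed positive distance from $\Delta$. In the first case the limit is a nonzero point of $\Delta\cap X_p$, hence a vertex. In the second case (7.2) gives $\mu_i\to0$ and $\mu_ip(y_i)\to0$. So $z$ tends to a convex combination of at most $n$ vertices, which lies in $\partial\Delta$. Now (7.3) contradicts (7.1). ∎

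**Theorem 7.1 (Convexity from $n$ terms).** *Let $X$ be an arbitrary abelian group with torsion subgroup $T$, and let $n\ge2$. The following are equivalent.*

1. *Every $n$-term convex function $X\to\mathbb R$ is convex.*
2. *$X/T\cong\mathbb Z^r\oplus Y$, where $r<n$ and $Y$ is diffuse.*

*Proof.* We may assume $T=0$.

(2)$\Rightarrow$(1). Let $f$ be $n$-term convex. After a translation, it is enough to consider a relation $\sum_{i=1}^Nm_ix_i=0$. Write $x_i=(z_i,y_i)$, $m=\sum m_i$ and $\lambda_i=m_i/m$. The vector $\lambda$ lies in the rational polytope
$$\Big\{\mu\in\mathbb R_+^N:\ \sum\mu_i=1,\ \sum\mu_iz_i=0\Big\},$$
whose vertices have at most $r+1\le n$ nonzero entries. Write $\lambda=\sum_{s=1}^S\theta_s\mu^s$ as a rational convex combination of vertices. Let $D$ be a common denominator for the entries of $\lambda$ and of all the $\mu^s$.

Choose one Young function $\varphi$ on $Y$ such that (6.2) holds at each of $0,x_1,\dots,x_N$ for all $h\in Y$. Fix $2^l\ge m$ and $\varepsilon>0$. Since $Y$ is diffuse, there are $y_i'\in2SDY$ with $\varphi(2^l(y_i'-y_i))<\varepsilon$. Put
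$$x_i'=(z_i,y_i'),\qquad b_s=\sum_i\mu_i^sx_i',\qquad x'=\sum_i\lambda_ix_i'=\sum_s\theta_sb_s.$$
The points $b_s$ and $x'$ lie in $2SY$. Using in turn Proposition 6.1(2) with $S$ terms, $n$-term convexity and (6.2), we get
$$f(x')\le\sum_s\theta_sf(b_s)\le\sum_i\lambda_if(x_i')\le\sum_i\lambda_if(x_i)+\varepsilon.$$
Also $mx'=\sum m_i(y_i'-y_i)$, so (6.1) gives $\varphi(x')<\varepsilon$. Hence $f(0)\le\sum\lambda_if(x_i)+2\varepsilon$, and we let $\varepsilon\to0$.

(1)$\Rightarrow$(2). Consider the subspace
$$V=\{v\in X_{\mathbb R}:\ \mathbb Rv\subseteq X_p\text{ for every seminorm }p\}.$$
Let $E$ be spanned by finitely many elements of $X$ that are independent modulo $V$. Choose $p$ so that the largest subspace of the closed group $X_p\cap E$ has least possible dimension. This subspace does not change when $p$ is replaced by $p+p'$. It therefore lies in every $X_{p'}$, and so in $V\cap E=0$. Thus $X_p\cap E$ is a full lattice in $E$.

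By Proposition 7.1, $\dim E<n$. Hence $V$ has codimension $r<n$, and we may take $X_{\mathbb R}=E\oplus V$. The projection $P$ onto $E$ maps $X$ into the lattice $X_p\cap E$. Therefore $X\cong\mathbb Z^r\oplus Y$ with $Y=X\cap V$, and comparing codimensions gives $Y_{\mathbb R}=V$. Being a direct summand, $Y$ inherits (1).

Let $\varphi$ be a Young function on $Y$. By Proposition 6.1(2) and (1), the function $\psi(y)=\varphi(2ny)\ge\varphi(y)$ is convex. Put
$$N_y=\lfloor\psi(y)\rfloor+1,\qquad C=\operatorname{conv}\{y/N_y:y\in Y\}.$$
This set is symmetric and absorbing in $V$, so its Minkowski functional $q$ is a seminorm. A point $u\in Y\cap C$ is a rational convex combination $\sum\theta_iy_i/N_{y_i}$. Viewing it as a convex combination of the $y_i$ and $0$ gives $\psi(u)\le\sum\theta_i\psi(y_i)/N_{y_i}<1$. Thus for $u\in Y$, $q(u)<1$ implies $\varphi(u)<1$.

Given $y\in Y$ and $k\in\mathbb N$, the point $y/k\in V$ can be approximated by elements of $X$ in the seminorm $v\mapsto q(v-Pv)+p(Pv)$. As $P(X)$ is discrete, close approximants lie in $Y$. So some $z\in Y$ satisfies $q(y-kz)<1$, and hence $\varphi(y-kz)<1$. We have shown that $\bar\varphi\le1$. Applying this to all multiples of $\varphi$ gives $\bar\varphi=0$. ∎

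**Corollary 7.1 (Countable groups).** *Let $X$ be an arbitrary countable abelian group and $n\ge2$. Every $n$-term convex function $X\to\mathbb R$ is convex if and only if $X$ does not map onto $\mathbb Z^n$.*

*Proof.* A group as in Theorem 7.1(2) does not map onto $\mathbb Z^n$, by Proposition 6.2. Conversely, let $r<n$ be the largest integer such that $X$ maps onto $\mathbb Z^r$. Then $X/T\cong\mathbb Z^r\oplus Y$ with $\operatorname{Hom}(Y,\mathbb Z)=0$, and $Y$ is diffuse by the same proposition. ∎

**Corollary 7.2 (A dichotomy).** *For real-valued functions on an arbitrary abelian group $X$, either no finite number of terms implies convexity, or the least $n\ge2$ that does so is*
$$\max\{2,\ 1+\operatorname{rank}\operatorname{Hom}(X,\mathbb Z)\}.$$

*Proof.* In Theorem 7.1(2) we have $\operatorname{Hom}(X,\mathbb Z)\cong\mathbb Z^r$. ∎

**Corollary 7.3 (Extension).** *For an arbitrary countable abelian group $X$, the following are equivalent.*

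1. *Every midpoint convex function on $X$ has a midpoint convex extension to every abelian group containing $X$.*
2. *The group $X$ does not map onto $\mathbb Z^2$.*

*Proof.* Embed $X$ in a divisible group. Modulo torsion that group is diffuse, so midpoint convex functions on it are convex. Thus (1) implies (2) by Corollary 7.1.

Under (2), a midpoint convex $f$ is convex, and we may regard it as a function on $X/T$. For $v\in\mathbb Q\otimes X$, let $F(v)$ be the infimum of $\sum\lambda_if(x_i)$ over all rational convex combinations $v=\sum\lambda_ix_i$. Then $F$ is convex and extends $f$. Every $v$ has such a representation, and averaging with a fixed representation of $-v$ shows that $F(v)>-\infty$. Finally, $\mathbb Q\otimes X$ is divisible, so the map $X\to\mathbb Q\otimes X$ extends to any abelian group containing $X$. Compose this extension with $F$. ∎

**Example 7.1 (Integer-valued Lebesgue spaces).** For $0<\alpha<\infty$, let $X=L^\alpha([0,1];\mathbb Z)$, with its usual complete invariant metric. We show that $\operatorname{Hom}(X,\mathbb Z)=0$ for every $\alpha$. We then show that *midpoint convexity implies convexity when $\alpha<1$, while no finite number of terms suffices when $\alpha\ge1$.* In particular, Corollary 7.1 needs countability.

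First, a Young function $\psi$ with $\bar\psi=\psi$ is bounded near $0$. We adapt the classical argument for automatic continuity of homomorphisms into $\mathbb Z$; see [Dud61]. Suppose that $\psi$ is unbounded near $0$, and start with $s_0=0$ and $k_1=2$. Given $s_{j-1}$ and an even $k_j$, choose $y_j$ such that $k_jy_j$ is within $2^{-j}$ of $0$ and $s_j=s_{j-1}+k_jy_j$ has $\psi(s_j)>j$. This is possible because
$$2\psi(y_j)\le2\psi(k_jy_j/2)\le\psi(s_j)+\psi(s_{j-1}).$$
Since $\bar\psi=\psi$, there is a multiple $k_{j+1}$ of $k_j$ with $\psi>j$ on $s_j+k_{j+1}X$. Each series $\sum_{i>j}(k_i/k_{j+1})y_i$ converges. So $s=\lim s_j$ lies in all these cosets, and $\psi(s)>j$ for every $j$, which is absurd.

Apply this to $|\chi|$ for a homomorphism $\chi:X\to\mathbb Z$. By (6.1), $\chi$ vanishes near $0$. Partitioning $[0,1]$ writes any element as a sum of small ones, so $\chi=0$.

Let $\alpha<1$ and $\psi=\bar\varphi$. Given $x$ and $N=2^l$, write $x=x_1+\dots+x_N$, where the $x_i$ have disjoint supports and equal shares of $\int|x|^\alpha$. Then
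$$\int|Nx_i|^\alpha=N^{\alpha-1}\int|x|^\alpha\longrightarrow0\qquad(l\to\infty).$$
By (6.1), $\psi$ is bounded on all of $X$, and hence is zero. So $X$ is diffuse.

If $\alpha\ge1$, the $L^\alpha$ norm is a Young function which is at least $1$ on $1+2X$. So $X$ is not diffuse. As it has no quotient $\mathbb Z$, Theorem 7.1(2) fails for every $n$. ⋄

## 8. Conclusion

For real-valued functions on a countable group, the number of terms needed depends only on how many integer variables the group has. Allowing the value $+\infty$ brings in arithmetic. For instance, $\mathbb Z\oplus\mathbb Z[1/3]$ and $\mathbb Z\oplus\mathbb D^2$ pass the three-point test for real-valued functions and fail it for sets.

We have not treated sets with $n\ge3$ terms, nor monoids. It would be interesting to know whether a finite list of obstructions exists in those cases too.
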